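# A Three-Point Proof of the Borda Regret Lower Bound for Linear Dueling Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dueling bandits model learning from pairwise preferences. Wu, Jin, Di, Lou, Farnoud and Gu showed that in the linear model every algorithm has worst-case Borda regret $\Omega(d^{2/3}T^{2/3})$, where $d$ is the dimension and $T$ is the horizon. We give a short proof that uses no information theory, martingales or concentration. Each hidden coordinate takes three values instead of two. The identity $(q+b)(q-b)=q^2-b^2$ then compares the three likelihoods on every single history, and the theorem follows by summation. We also give short proofs of the matching upper bounds in the stochastic and adversarial settings.

## 1 Introduction

In a dueling bandit (Yue et al., 2012), a learner repeatedly chooses two items and observes which one wins. Preferences can be cyclic, so there may be no item that beats all the others. A benchmark that always exists is the *Borda winner*, the item most likely to beat a uniformly random opponent.

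Wu et al. (2023) studied regret against this benchmark when the winning probabilities follow a generalized linear model. Their main theorem is a lower bound $\Omega(d^{2/3}T^{2/3})$ for $T>4d^2$, which their algorithms attain up to logarithmic factors. Its proof compares pairs of neighboring instances through relative entropy.

Some such tool is needed for two instances, because their likelihood ratio fluctuates at first order in the distance $\Delta$ between them. With three equally spaced instances, the two outer ones fluctuate in opposite directions relative to the middle one. The first-order terms then cancel exactly, whatever the learner does. We build hard instances on which this cancellation is enough.

This paper contains the following results.

- We prove the lower bound $\frac1{36}\min\{T,(dT)^{2/3}\}$ for all $d$ and $T$ and all randomized algorithms (Theorem 4.1). The proof is in Appendix B.1, and the only outside fact it uses is Bernoulli's inequality.
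- We give a separate short proof for the particular instances of Wu et al. (Theorem A.1).
- We reprove the stochastic upper bound for their algorithm, and obtain the adversarial rate with a simpler algorithm (Theorems 5.1 and 6.1). The lower bound does not depend on these results.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|x\|$ for the Euclidean norm, and $\|x\|_A^2=x^\top Ax$. The indicator of an event is $\mathbb 1\{\cdot\}$.

## 2 Related Work

**Borda Regret.** Saha et al. (2021) proved a lower bound $\Omega(K^{1/3}T^{2/3})$ for $K$ items without features. They split the items into good and bad halves, so that only costly duels between the halves are informative. Wu et al. (2023), the closest work to ours, labeled the good items by a binary cube. We keep the split and the labeling, and change the cube and the winning probabilities. The later Borda lower bounds of Suk and Agarwal (2024) also rely on relative entropy.

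**Lower Bounds for Linear Bandits.** Treating a random parameter one coordinate at a time is the method of Assouad (1983), and we use it too. In linear bandits it is usually combined with a divergence bound (Shamir, 2015; Lattimore and Szepesvári, 2020, Chapter 24). Direct likelihood-ratio arguments also exist for bandits (Mannor and Tsitsiklis, 2004). They control the first-order term with a concentration inequality.

**Three-Point Arguments.** Comparing a distribution with two opposite perturbations is not a new idea. Chakrabarti and Regev (2012, Lemma 2.5) use an inequality of this form in communication complexity, and Sherstov (2012) simplifies their proof by passing to a two-sided problem. Merhav (2024, Section 4.2) uses three equally spaced test points in parameter estimation. Our contribution is a Borda instance on which such a comparison, made history by history, gives the optimal rate.

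## 3 Backgrounds and Preliminaries

### 3.1 Problem Setting

We use the model of Wu et al. There are $K\ge2$ items, with known features $\phi_{i,j}=-\phi_{j,i}\in\mathbb R^d$ of norm at most $1$. Item $i$ beats item $j$ with probability
$$p_{i,j}=\mu(\langle\phi_{i,j},\theta^*\rangle)\in[0,1].$$
The parameter $\theta^*$ is unknown. The link $\mu$ is known and increasing, with $\mu(z)+\mu(-z)=1$. The *linear model* has $\mu(z)=\frac12+z$.

In round $t$, the algorithm chooses $(i_t,j_t)$ using the past and its own randomness. It then observes a fresh draw $r_t\sim\mathrm{Bernoulli}(p_{i_t,j_t})$. The *history* is $H=(i_t,j_t,r_t)_{t\le T}$. The Borda score is $B(i)=\frac1K\sum_jp_{i,j}$, a maximizer is denoted by $i^*$, and
$$\mathrm{Regret}(T)=\sum_{t=1}^T\big(2B(i^*)-B(i_t)-B(j_t)\big).$$

**Adversarial Setting.** Here parameters $\theta_1^*,\dots,\theta_T^*$ are fixed in advance and give scores $B_1,\dots,B_T$. The regret uses $B_t$ in round $t$, and $i^*$ maximizes $\sum_tB_t(i)$. Constant sequences are allowed, so stochastic lower bounds apply in this setting as well.

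### 3.2 Assumptions

Only the upper bounds need assumptions.

**Assumption 3.1.** The features span $\mathbb R^d$.

**Assumption 3.2.** The link is differentiable with $\dot\mu\le L_\mu$, and
$$\kappa:=\inf\{\dot\mu(\langle x,\theta\rangle):\|x\|\le1,\ \|\theta-\theta^*\|\le1\}>0.$$

Both follow from the assumptions of Wu et al. They also require a bounded second derivative and a lower bound $\lambda_0$ on the eigenvalues of $K^{-2}\sum_{i,j}\phi_{i,j}\phi_{i,j}^\top$.

## 4 The Hardness Result

Fix integers $d,T\ge1$ and put
$$\Delta=\tfrac16\min\{d^{-1},(dT)^{-1/3}\}.$$
There are $3^d$ *good* items, whose labels $x_i$ run through $\{-1,0,1\}^d$. There are also $3^d$ *bad* items, each with label $x_i=0$. A duel between a good item and a bad item is called *mixed*. All other duels are fair coin flips.

An instance is indexed by $s\in\{-1,0,1\}^d$. The good item labeled $x$ beats each bad item with probability
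$$f_s(x)=\frac34+\Delta\Big(\langle x,s\rangle-\frac12\|x\|^2\Big).\tag{1}$$
Each coordinate contributes between $-\frac32$ and $\frac12$ to the parenthesis. Since $d\Delta\le\frac16$, we have $f_s(x)\in[\frac12,\frac56]$.

This is a linear model. For good $i$ and bad $j$, take
$$\phi_{i,j}=-\phi_{j,i}=\frac{(x_i,\ 1-2\Delta\|x_i\|^2)}{\sqrt{d+1}},\qquad\theta^*=\sqrt{d+1}\,\big(\Delta s,\tfrac14\big),$$
and let all other features be zero. The features have norm at most $1$ and do not depend on $s$. As in Wu et al., the offset uses one extra coordinate, so the ambient dimension is $d+1$.

**Theorem 4.1.** *For all $d,T\ge1$ and every algorithm, one of these instances gives*
$$\mathbb E[\mathrm{Regret}(T)]\ge\tfrac1{36}\min\{T,(dT)^{2/3}\}.$$
*In particular, the bound is $d^{2/3}T^{2/3}/36$ whenever $T\ge d^2$.*

Two properties of (1) drive the proof. First, $f_s(x)$ is affine in $s$. Hence a history with few mixed duels is almost as likely under at least one of $s_k=\pm1$ as under $s_k=0$. Second, the quadratic term makes $x=s$ the unique best label. Hence confusing $s_k=0$ with $s_k=\pm1$ is costly in either direction. Without that term, a coordinate with $s_k=0$ would never cause regret.

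## 5 Stochastic Contextual Dueling Bandit

### 5.1 Algorithm Description

For a distribution $\pi$ on pairs, let $V(\pi)=\sum_{i,j}\pi(i,j)\phi_{i,j}\phi_{i,j}^\top$. Fix a G-optimal design (Kiefer and Wolfowitz, 1960), of which we use only the properties
$$\max_{i,j}\|\phi_{i,j}\|^2_{V(\pi)^{-1}}\le d,\qquad|\operatorname{supp}\pi|\le2d^2.\tag{2}$$
Appendix C recalls why such a design exists. The algorithm BETC-GLM of Wu et al. has parameters $\tau$ and $\epsilon$, and runs as follows until round $T$.

1. Query $\tau$ uniformly random pairs. Then query each pair $(i,j)$ exactly $\lceil d\pi(i,j)/\epsilon^2\rceil$ times.
2. Write $\phi_t=\phi_{i_t,j_t}$, and solve $\sum_t(\mu(\langle\phi_t,\hat\theta\rangle)-r_t)\phi_t=0$ over these rounds. If there is no solution, put $\hat\theta=0$.
3. Let $\hat i$ be a Borda winner under $\hat\theta$, and query $(\hat i,\hat i)$ from then on.

### 5.2 A Matching Regret Upper Bound

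**Theorem 5.1.** *Under Assumptions 3.1 and 3.2, take $\epsilon=d^{1/6}T^{-1/3}$ and any integer $\tau\ge0$. Put $L=\max\{1,2L_\mu\}$. For each $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{Regret}(T)\le2\min\{\tau,T\}+\Big(6+\frac{2L}\kappa\sqrt{1+\frac{\log(1/\delta)}d}\Big)(dT)^{2/3}.$$
*The expected regret obeys the same bound with the square root replaced by $1$.*

**Remark 5.2.** Wu et al. treat $\lambda_0$ and $L_\mu$ as constants and take $\tau=O(d+\log(1/\delta))$. Since $\min\{\tau,T\}\le\sqrt{\tau T}$, their bound $O\big(\kappa^{-1}(dT)^{2/3}\sqrt{\log(T/(d\delta))}\big)$ follows. With $\tau=0$ and the linear link, Theorem 5.1 matches Theorem 4.1 up to an absolute constant.

## 6 Adversarial Contextual Dueling Bandit

### 6.1 Algorithm Description

For the linear model, we replace the algorithm BEXP3 of Wu et al. by a combination of two standard tools. These are label-efficient exponential weights (Cesa-Bianchi et al., 2005) and exploration from a fixed design (Bubeck et al., 2012).

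Let $\gamma=(d\log K/T)^{1/3}$, $\eta=\gamma^2/d$ and $\bar\phi_i=\frac1K\sum_j\phi_{i,j}$. If $\gamma>1$, play arbitrarily. Otherwise, in round $t$, set $q_t(i)\propto\exp(\eta\sum_{l<t}\hat B_l(i))$ and do one of the following.

- With probability $\gamma$, query $(i_t,j_t)\sim\pi$ and set $\hat B_t(i)=\gamma^{-1}(r_t-\frac12)\,\bar\phi_i^\top V(\pi)^{-1}\phi_{i_t,j_t}$ for all $i$.
- With probability $1-\gamma$, draw $i_t\sim q_t$, query $(i_t,i_t)$ and set $\hat B_t=0$.

### 6.2 Upper Bounds

**Theorem 6.1.** *Under Assumption 3.1, this algorithm has expected regret at most $5(d\log K)^{1/3}T^{2/3}$ in the adversarial linear model.*

The instances of Section 4 have $\log K=\Theta(d)$, so the rates agree there.

## 7 Conclusion and Future Work

Giving each hidden coordinate a middle value reduces the statistical part of the lower bound to a difference of squares. The argument needs outcome probabilities that are affine in the parameter and bounded away from zero, and a loss that separates the three values. Other partial-feedback problems with these properties may admit the same proof.

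## Appendix A: Additional Results and Discussion

### A.1 Comparison with the Two-Point Proof

The proof of Wu et al. is the only earlier proof of this theorem that we know. Parts of it can be trimmed by routine means, following the Pinsker-based arguments for linear bandits. The table compares our proof with both versions.

| Task | Wu et al. | Trimmed two-point proof | Appendix B.1 |
|---|---|---|---|
| Pass from regret to errors | Simulation lemma, majority events, Markov's inequality | Sum over coordinates | Sum over coordinates |
| Handle adaptivity | Chain rule for relative entropy | Chain rule for relative entropy | Fix one history |
| Bound the effect of one duel | Bernoulli relative entropy estimate | Bernoulli relative entropy estimate | $(q+b)(q-b)=q^2-b^2$ |
| Deduce an error | Bretagnolle–Huber inequality | Pinsker's inequality | A guess misses $0$ or both of $\pm1$ |
| Conclude | Jensen's inequality, then balance two bounds | Jensen's inequality, then minimize | Bernoulli's inequality, then drop a nonnegative term |

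### A.2 Regret Bound for the Binary Instances

Our instances have $2\cdot3^d$ items, and one feature coordinate depends on $T$. Those of Wu et al. have $2\cdot2^d$ items and fixed features. In their construction, $s$ and the good labels range over $\{-1,1\}^d$, there are $2^d$ bad items, and
$$f_s(x)=\tfrac34+\Delta\langle x,s\rangle,\qquad\Delta=(dT)^{-1/3}/\sqrt{40}.$$
This family has no midpoints, but it too can be handled without divergences.

**Theorem A.1.** *If $T>4d^2$, every algorithm has expected regret at least $(dT)^{2/3}/(2\sqrt{40})$ on one of the binary instances.*

## Appendix B: Omitted Proof in Section 4

### B.1 Proof of Theorem 4.1

Draw $s$ uniformly from $\{-1,0,1\}^d$ and run the algorithm. Let $N=N(H)$ be the number of mixed duels. Probabilities and expectations include the draw of $s$.

**Lemma B.1.** *For every $k\in[d]$ and every guess $g(H)\in\{-1,0,1\}$,*
$$\mathbb P\big(g(H)\ne s_k\big)\ge\tfrac13-36\Delta^2\,\mathbb EN.$$

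*Proof.* It suffices to prove this conditionally on the other coordinates of $s$. Fix a history $h$, and let $P_a(h)$ be its probability when $s_k=a$. By (1),
$$P_a(h)=w\prod_{t=1}^T(q_t+ab_t).$$
Here $w$ is the probability that the algorithm makes the recorded choices when fed the recorded outcomes, which does not depend on $a$. The number $q_t\ge\frac16$ is the probability of the $t$-th recorded outcome when $s_k=0$. Finally, $|b_t|\le\Delta$, and $b_t=0$ unless duel $t$ is mixed. Therefore
$$P_1(h)P_{-1}(h)=w^2\prod_{t=1}^T(q_t^2-b_t^2)\ge P_0(h)^2\,(1-36\Delta^2)^{N(h)}.$$

If $g(h)\ne0$, the guess is wrong for $a=0$. If $g(h)=0$, it is wrong for both $a=\pm1$. In either case,
$$\sum_{a\ne g(h)}P_a(h)\ge\min\Big\{P_0(h),\sqrt{P_1(h)P_{-1}(h)}\Big\}\ge P_0(h)\big(1-36\Delta^2N(h)\big).$$
The last step uses $(1-y)^{n/2}\ge(1-y)^n\ge1-ny$ with $y=36\Delta^2\in[0,1]$. Summing over $h$ and dividing by $3$ gives
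$$\mathbb P\big(g(H)\ne s_k\big)\ge\tfrac13-36\Delta^2\,\mathbb E\big[N\,\mathbb 1\{s_k=0\}\big]\ge\tfrac13-36\Delta^2\,\mathbb EN.\qquad\blacksquare$$

*Proof of Theorem 4.1.* A bad item has score at most $\frac12$, since $f_s\ge\frac12$. A good item has score
$$B(i)=\tfrac14+\tfrac12f_s(x_i)=\tfrac58+\tfrac\Delta4\big(\|s\|^2-\|x_i-s\|^2\big).$$
Thus $B(i^*)=\frac58+\frac\Delta4\|s\|^2$. Bad items have label $0$, so every item satisfies
$$B(i^*)-B(i)\ge\tfrac18\,\mathbb 1\{i\text{ is bad}\}+\tfrac\Delta4\|x_i-s\|^2.$$

Sum this over the $2T$ selected items, at least $N$ of which are bad. The $k$-th coordinate of each selected label is a guess for $s_k$, and a wrong guess adds at least $1$ to the squared distance. Lemma B.1 gives
$$\mathbb E[\mathrm{Regret}(T)]\ge\frac{\mathbb EN}8+\frac\Delta4\cdot2Td\Big(\frac13-36\Delta^2\,\mathbb EN\Big)=\frac{d\Delta T}6+\Big(\frac18-18\,dT\Delta^3\Big)\mathbb EN.$$
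The last term is nonnegative because $dT\Delta^3\le\frac1{216}$. Hence the expected regret, averaged over $s$, is at least $d\Delta T/6=\frac1{36}\min\{T,(dT)^{2/3}\}$. Some instance attains at least the average. $\blacksquare$

### B.2 Proof of Theorem A.1

We use the standard device of tracking the second moment of a posterior mean. Draw $s$ uniformly from $\{-1,1\}^d$, and define $N$ as before. Since $T>4d^2$ gives $d\Delta\le\frac18$, all winning probabilities lie in $[\frac18,\frac78]$. Bad items have score $\frac38$, and good items have score $\frac58+\frac\Delta2\langle x_i,s\rangle$. With label $0$ for bad items,
$$B(i^*)-B(i)=\tfrac14\,\mathbb 1\{i\text{ is bad}\}+\tfrac\Delta2\sum_{k=1}^d(1-s_kx_{i,k}).\tag{3}$$

Fix $k$. Let $m_t$ be the conditional mean of $s_k$ given the other coordinates and the first $t$ rounds, so $m_0=0$. The choice of the next pair does not change this mean. Given that pair, $r_t=1$ has probability $q+bs_k$, where $q$ and $b$ do not depend on $s_k$. Here $|b|=\Delta$ for a mixed duel and $b=0$ otherwise. With $p=q+bm_{t-1}\in[\frac18,\frac78]$, Bayes' rule gives
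$$m_t-m_{t-1}=b(1-m_{t-1}^2)\,\frac{r_t-p}{p(1-p)}.$$
This increment has conditional mean zero and conditional variance at most $b^2/(p(1-p))\le10b^2$. Hence $\mathbb Em_T^2\le10\Delta^2\,\mathbb EN$. For every $g(H)\in[-1,1]$, it follows that
$$\mathbb E[s_kg(H)]=\mathbb E[m_Tg(H)]\le\tfrac12(1+\mathbb Em_T^2)\le\tfrac12+5\Delta^2\,\mathbb EN.$$
Summing (3) over the selected items and using $5dT\Delta^3\le\frac14$, we obtain
$$\mathbb E[\mathrm{Regret}(T)]\ge\tfrac14\mathbb EN+d\Delta T\big(\tfrac12-5\Delta^2\,\mathbb EN\big)\ge\tfrac12d\Delta T=\frac{(dT)^{2/3}}{2\sqrt{40}}.\qquad\blacksquare$$

## Appendix C: Omitted Proof in Section 5

We first recall the classical proof of (2). Let $\pi$ maximize $\det V(\pi)$; the maximum is positive by Assumption 3.1. The derivative of $\log\det\big((1-\alpha)V(\pi)+\alpha\phi_{i,j}\phi_{i,j}^\top\big)$ at $\alpha=0$ equals $\|\phi_{i,j}\|^2_{V(\pi)^{-1}}-d$, and it cannot be positive. By Carathéodory's theorem, the same matrix arises from a distribution on at most $d(d+1)/2+1\le2d^2$ pairs.

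The proof below localizes the estimator as in Li et al. (2017), but in the norm of the predictions. This removes the need for an eigenvalue bound. The Gaussian averaging step is as in Hsu et al. (2012).

*Proof of Theorem 5.1.* The regret is at most $2T$, so we may assume $T\ge d^2$. The planned number of exploration rounds is then
$$n\le\tau+2d^2+d/\epsilon^2\le\tau+3(dT)^{2/3}.$$
The claim is immediate if $n\ge T$, so assume $n<T$. Condition on the explored pairs, which do not depend on the feedback. With sums over $t\le n$, define
$$V=\sum_t\phi_t\phi_t^\top,\qquad Z=V^{-1/2}\sum_t(r_t-p_{i_t,j_t})\phi_t,\qquad\xi=\epsilon\|Z\|/\kappa.$$
Let $\rho(u)=\max_{i,j}|\langle\phi_{i,j},u\rangle|$, which is a norm by Assumption 3.1. Since $V\succeq d\epsilon^{-2}V(\pi)$, property (2) gives $\rho(u)\le\epsilon\|u\|_V$.

*Step 1: $B(i^*)-B(\hat i)\le L\xi$.* This is trivial if $\xi\ge1$, so let $\xi<1$. Assumption 3.2 gives $\dot\mu\ge\kappa$ on $[-\|\theta^*\|-1,\|\theta^*\|+1]$. For $|z|\le\|\theta^*\|$, $c\ge1$ and $|y|\le c$, monotonicity therefore yields
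$$y\big(\mu(z+y)-\mu(z)\big)\ge y\big(\mu(z+y/c)-\mu(z)\big)\ge\kappa y^2/c.$$
Let $F(u)=\sum_t(\mu(\langle\phi_t,\theta^*+u\rangle)-r_t)\phi_t$. Taking $c=\max\{1,\rho(u)\}$, we get
$$\langle F(u),u\rangle\ge\frac\kappa c\|u\|_V^2-\|Z\|\,\|u\|_V\ge\frac\kappa\epsilon\|u\|_V\big(\min\{1,\rho(u)\}-\xi\big).$$
The map $F$ is the gradient of a function whose radial derivative is thus positive on $\{\rho=1\}$. The minimum of that function over $\{\rho\le1\}$ is interior, so $F$ has a zero. The same inequality shows that every zero has $\rho(u)\le\xi$. All estimated scores are therefore within $L_\mu\xi$ of the true ones, and the gap is at most $2L_\mu\xi$.

*Step 2: the size of $Z$.* Hoeffding's lemma states that $\mathbb Ee^{\lambda(r-\mathbb Er)}\le e^{\lambda^2/8}$ for any random $r\in[0,1]$ and real $\lambda$. By independence, $\mathbb Ee^{\langle v,Z\rangle}\le e^{\|v\|^2/8}$ for every $v$. With an independent standard Gaussian vector $G$,
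$$\mathbb Ee^{\|Z\|^2}=\mathbb Ee^{\sqrt2\langle G,Z\rangle}\le\mathbb Ee^{\|G\|^2/4}=2^{d/2}\le e^d.$$
Markov's inequality gives $\|Z\|^2\le d+\log(1/\delta)$ with probability at least $1-\delta$. Jensen's inequality gives $\mathbb E\|Z\|\le\sqrt d$.

Both claims now follow from $\mathrm{Regret}(T)\le2n+2TL\xi$ and $T\epsilon\sqrt d=(dT)^{2/3}$. $\blacksquare$

## Appendix D: Omitted Proof in Section 6

*Proof of Theorem 6.1.* The claimed bound equals $5\gamma T$, so we may assume $\gamma\le1$. By (2) and convexity, $\|\bar\phi_i\|^2_{V(\pi)^{-1}}\le d$. Write $\mathbb E_t$ for expectation given everything before round $t$. Then
$$\mathbb E_t\hat B_t(i)=\langle\bar\phi_i,\theta_t^*\rangle=B_t(i)-\tfrac12,\qquad\mathbb E_t\hat B_t(i)^2\le\frac d{4\gamma},\qquad\eta|\hat B_t(i)|\le\frac{\eta d}{2\gamma}\le1.$$
The normalizing constants of $q_t$ telescope, and $e^y\le1+y+y^2$ for $|y|\le1$. Hence
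$$\frac1Ke^{\eta\sum_t\hat B_t(i^*)}\le\prod_t\sum_iq_t(i)e^{\eta\hat B_t(i)}\le\exp\Big(\sum_{t,i}q_t(i)\big(\eta\hat B_t(i)+\eta^2\hat B_t(i)^2\big)\Big).$$
Taking logarithms and then expectations gives
$$\mathbb E\sum_t\Big(B_t(i^*)-\sum_iq_t(i)B_t(i)\Big)\le\frac{\log K}\eta+\frac{\eta dT}{4\gamma}=\frac54\gamma T.$$
An exploration round costs at most $2$. The expected regret is therefore at most $2\gamma T+2(1-\gamma)\cdot\frac54\gamma T\le5\gamma T$. $\blacksquare$
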